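# The Price of Carrier Sensing: Tight Time and Energy Bounds for Set Cover with Beeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much time and worst-case energy SetCover needs when a node can only sense whether some neighbor transmits. We consider randomized algorithms on $N$-node networks whose nodes start simultaneously and initially know nothing about their neighborhoods. Let $C\log N\le\alpha\le N^{1/100}$ for a suitable constant $C$. An $\alpha$-approximation in the Beeping model then takes $\Theta((\log N/\log\alpha)^2)$ slots, and the busiest node must be awake for $\Theta(\log N/\log(\alpha/\log N))$ slots. One algorithm attains both bounds. Even the *average* node must be awake for $\Omega(\log N/\log\alpha)$ slots, however long the algorithm runs.

The lower bounds hold on networks of diameter at most four, and they hold in radio networks with collision detection and unbounded messages. In particular, ratio $C\log N$ takes $\Theta((\log N/\log\log N)^2)$ slots, whereas $O(\log N)$ rounds are known to suffice in the LOCAL model. All results also hold for DominatingSet.

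## 1 Introduction

A SetCover instance consists of elements and sets, and a solution is a family of sets containing every element. We write OPT for the minimum size of a solution. In the distributed version, every set and every element is a node, and each set is adjacent to its elements. We write $N$ for the number of nodes and $\Delta$ for a known upper bound on the degree. DominatingSet is the special case in which the sets are the closed neighborhoods of a graph.

Götte, Kolb, Scheideler and Werthmann [9] showed that carrier sensing alone suffices to approximate SetCover. Their Beep-and-Sleep algorithm has expected ratio $O(\Delta^{3/k}\log^2\Delta)$ after $O(k^3)$ slots. They compare this with lower bounds based on locality, which say that some information is too far away to arrive in time.

A beeping network has a second handicap: a set cannot even count its own elements. Locality arguments do not measure this handicap, and they say nothing about networks of constant diameter. This suggests a first question.

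> *(Q.1) How much time does SetCover need when the only obstacle is the channel?*

Beep-and-Sleep owes its name to the fact that its nodes are mostly idle. Still, a set that is never selected wakes up in every phase. Since only a tiny fraction of the sets may be of any use, one could hope to let the others sleep almost throughout.

> *(Q.2) Can a typical node get by with a constant number of awake slots, at least if time is unlimited?*

We answer both questions for $C\log N\le\alpha\le N^{1/100}$.

| Resource | Lower bound (radio networks, diameter at most 4) | Upper bound (beeps, all networks) |
|---|---|---|
| Slots | $\Omega\big((\log N/\log\alpha)^2\big)$ | $O\big((\log N/\log\alpha)^2\big)$ |
| Awake slots, busiest node | $\Omega\big(\log N/\log\frac{\alpha}{\log N}\big)$ | $O\big(\log N/\log\frac{\alpha}{\log N}\big)$ |
| Awake slots, average node | $\Omega(\log N/\log\alpha)$ | $O\big(\log N/\log\frac{\alpha}{\log N}\big)$ |

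The last row answers (Q.2) negatively whenever $\alpha=N^{o(1)}$. It is tight for $\alpha\ge\log^{1+\delta}N$ with any fixed $\delta>0$, and within a factor $O(\log\log N)$ otherwise. The lower bounds allow identifiers and shared randomness. As in [9], nodes do not know their own degrees.

Our main technical contribution is the lower bound argument. We hide a few useful sets among many random decoys. Almost every transmission of a decoy is lost in collisions, so a useful set can only be heard by doing something that almost no decoy does. For this it must first collect evidence that it is useful, which takes about $\log N/\log\alpha$ slots. We arrange the useful sets in a chain of the same length, in which a set can only start collecting evidence once its predecessor has been heard. The two factors therefore multiply.

The matching algorithm lets sets keep their evidence from phase to phase. It also interleaves two copies of one procedure. A coarse copy keeps residual degrees under control, so that a fine copy can afford very short phases.

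Section 2 collects two probabilistic facts. Section 3 presents the algorithm, and Section 4 proves the lower bounds. Each of the latter two sections begins with its model.

### 1.1 Related Work

Distributed approximation of SetCover goes back to Jia, Rajaraman and Suel [13] and to Kuhn and Wattenhofer [15]. Kuhn, Moscibroda and Wattenhofer [14] obtain expected ratio $O(\log\Delta)$ in $O(\log^2\Delta)$ CONGEST rounds or $O(\log N)$ LOCAL rounds. For polylogarithmic ratios, they prove lower bounds of $\Omega(\sqrt{\log N/\log\log N})$ and $\Omega(\log\Delta/\log\log\Delta)$. Fleming, Hopkins and Yoshida [7] prove an $\Omega_{\varepsilon,\Delta}(\log N)$ bound for ratio $(1-\varepsilon)\ln\Delta$. We know of no earlier lower bound that is superlogarithmic in $N$ for our range of ratios.

The Beeping model is due to Cornejo and Kuhn [6], and [9] is the closest work in that model. In the sleeping CONGEST model, which has no collisions, Ji, Pai and Pemmaraju [12] obtain expected ratio $O(\log\Delta)$ for DominatingSet in $O(\log^2\Delta)$ rounds with $O(\log\Delta)$ awake rounds. They also trade ratio for energy. They record that no $o(\log^2\Delta)$-round CONGEST algorithm with ratio $O(\log\Delta)$ was known; Theorem 1 gives one that uses only beeps.

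Ghaffari and Yeoh [8] obtain ratio $\tilde O(\log^2N)$ in sleeping CONGEST, with $O(\log\log N)$ awake rounds for elements and $O(\log N\log\log N)$ for sets. For radio networks, Banasik et al. [3] prove an $\Omega(\log N)$ energy bound for maximal independent set. Their proof forces an error in one of many small components, which an approximation algorithm can tolerate.

Several of our ingredients have precedents.

- Sampling the elements that beep comes from [9]. Geometrically increasing joining probabilities appear there and in Grunau et al. [10].
- Multiplying the weight of each set that contains an uncovered element is the basic step of online set cover [1]. Our use of random elements for this step is close in spirit to LearnOrCover by Gupta, Kehne and Levin [11].
- Nested universes underlie the streaming lower bounds of Chakrabarti and Wirth [4]. Assadi and Sundaresan [2] combine shrinking random universes with sparse random sets, much as our instances do. These works bound the number of passes, which corresponds to one of our two factors.
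- Counting the pairs of nodes that can test their adjacency, as we do in Section 4.3, follows an argument of Chang et al. [5].

## 2 Preliminaries

We write $\log$ for the binary logarithm and assume that every element lies in some set. We use the following standard tail bounds.

**Lemma 1 (Chernoff bounds).** *Let $X$ be a sum of independent $\{0,1\}$-variables and let $b\ge1$ be an integer. Then*
$$\Pr[X\le \mathbf E[X]/2]\le e^{-\mathbf E[X]/8}\qquad\text{and}\qquad\Pr[X\ge b]\le(e\,\mathbf E[X]/b)^b.$$

If $X$ is binomial with parameters $b$ and $p$, then $\mathbf E[1/(X+1)]\le 1/((b+1)p)$. Since $\Pr[X\le1]\le2\,\mathbf E[1/(X+1)]$, this gives
$$b\cdot\Pr[X\le1]\le 2/p.\tag{1}$$

## 3 A Time and Energy Optimal SetCover Algorithm for the Beeping Model

We use the model of [9].

1. Nodes know $\Delta$ and whether they are a set or an element. They have private randomness and no identifiers.
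2. In each slot, a node beeps, listens or sleeps. A listener learns only whether at least one neighbor beeps. A node is *awake* when it beeps or listens.
3. All nodes start in the same slot.

**Theorem 1.** *Let $\Delta\ge4$ and let $1\le k\le\log\Delta$ be an integer. There is a Beeping algorithm that always outputs a cover and has expected ratio at most $52k\Delta^{3/k}$. In every execution, it uses*
$$O\big(\min\{k,\ \log\Delta/\log\log\Delta\}^2\big)$$
*slots, and each node is awake in $O(k)$ of them.*

Put $\mu=\Delta^{1/k}\ge2$. Let $g$ be the least positive integer with $\mu^g\ge k^{1/24}$, and define
$$\lambda=\mu^g,\qquad F=\min\{k,\lceil\lambda^6\rceil\},\qquad q_i=\mu^{i-k}.$$

The algorithm has a *fine track* with factor $\mu$ and a *coarse track* with factor $\lambda$. Each set keeps one weight per track, initially $1/\Delta$. Weights carry over between phases, and both tracks add sets to the same solution.

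The execution consists of blocks $i=1,\dots,k$. Block $i$ runs the following phases in order.

1. If $g$ divides $i-1$, it runs a coarse phase of $\lceil k/g\rceil$ rounds with probability parameter $q_i/\lambda^2$.
2. It runs a fine phase with probability parameter $q_i$. This phase has $F$ rounds if $i<k$. For $i=k$ it has $k$ rounds and is called the *final phase*.

Within a track, the probability parameter grows from phase to phase by exactly the factor of that track. The pseudocode for a phase follows. An element is *exhausted* once it has been active in $9k$ rounds.

```
Phase with factor γ, probability q and T rounds

Set s, where x is its weight in the current track:
  attentive := (s has not joined the solution)
  repeat T times:
    slot 1: if s joined during this phase, beep
    slot 2: if attentive, listen
      on a beep:  x := min(1, γx)
                  with probability x: join, attentive := false
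      on silence: x := max(1/Δ, x/γ²), attentive := false
  closing slot: if s joined during this phase, beep

Element e (sleeps forever as soon as it hears a beep):
  repeat T times:
    if e is not exhausted, or this is the final phase:
      become active for this round with probability q
    slot 1: if active, listen
    slot 2: if active, beep
  closing slot: listen
```

The first slot of each round and the closing slots ensure that an element beeps exactly when it is active and uncovered at the start of the round. A round in which a set listens is called a *trial* of that set if it hears a beep, and a *silence* otherwise.

### 3.1 Analysis

We first establish the guarantees that hold in every execution.

**Lemma 2.** *In each track, a set has at most $3k$ trials and listens in at most $4k$ rounds. The output is a cover, and the time and energy bounds of Theorem 1 hold.*

*Proof.* A set has at most one silence per phase, hence at most $k$ per track. Consider $\log_\gamma(\Delta x)$, which starts at $0$. A silence lowers it by at most $2$. A trial raises it by $1$ unless $x$ reaches $1$, in which case the set joins. Before the last trial we have $x<1$, so the quantity is less than $k$. Hence there are at most $3k$ trials.

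An element that is uncovered at the end has beeped in all $k$ rounds of the final phase. Its sets then reach fine weight $1$ and join, a contradiction.

A set listens at most $8k$ times and beeps during at most one phase. An element is active in at most $10k$ rounds and listens in at most $2k$ closing slots. This proves the energy bound.

There are at most $kF+k+\lceil k/g\rceil^2$ rounds. If $g=1$, this is $O((k/g)^2)$. If $g\ge2$, then $\lambda<k^{1/12}$, so $F\le\lceil\sqrt k\rceil$ and $g\le\log k$. The count is again $O((k/g)^2)$. Finally, $\lambda^{25}\ge k\mu\ge\log\Delta$, and therefore
$$k/g=\log\Delta/\log\lambda\le\min\{k,\ 25\log\Delta/\log\log\Delta\}.\qquad\square$$

We bound the ratio by dual fitting. An element $e$ that is first covered in block $i$ receives the *price* $y_e=q_i$.

**Lemma 3.** *The expected size of the solution is at most $4\mu^2\sum_e\mathbf E[y_e]$.*

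*Proof.* Fix a track with factor $\gamma$, and let $t$ range over its rounds. Let $q(t)$ be the probability parameter of round $t$. Let $x_{s,t}$ be the weight of $s$ at the start of that round, and let $u_{e,t}$ indicate that $e$ is then uncovered. Put $q^*_e=\max_t q(t)u_{e,t}$.

Given the past, a set $s$ that listens in round $t$ hears a beep with probability at most $q(t)\sum_{e\in s}u_{e,t}$. It then joins with probability at most $\gamma x_{s,t}$. So the track selects at most $\gamma\sum_e\mathbf E[Z_e]$ sets in expectation, where
$$Z_e=\sum_{s\ni e}\ \sum_{t:\ s\text{ listens in }t}q(t)\,x_{s,t}\,u_{e,t}.$$

First consider the terms with $x_{s,t}=1/\Delta$. A set has at most one such term per phase, because all its later listening rounds in that phase directly follow a trial. The parameters $q(t)$ grow geometrically over the phases, and $e$ lies in at most $\Delta$ sets. These terms therefore sum to at most $2q^*_e$.

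Charge every other term to the latest earlier trial of $s$ in this track. Suppose that this trial took place in round $t_0$ and produced weight $w$. If the $r$-th listening round after $t_0$ is charged to it, that round has weight $w\gamma^{-2(r-1)}$ and probability parameter at most $\gamma^rq(t_0)$. The total charge is thus at most
$$q(t_0)\,w\sum_{r\ge1}\gamma^{2-r}\le2\gamma\,q(t_0)\,w.$$
Moreover, the charge is zero unless $e$ is still uncovered after round $t_0$.

Now condition on everything before the joining coins of round $t_0$, and suppose that $e$ is uncovered so far. Let $w_1,\dots,w_a$ be the new weights of the sets that contain $e$ and have a trial in this round. Then
$$\Big(\sum_jw_j\Big)\prod_j(1-w_j)\le\Pr[\text{exactly one of them joins}]\le\Pr[e\text{ is first covered in round }t_0].$$
Multiply by $2\gamma q(t_0)$ and sum over $t_0$. The expected total charge is at most $2\gamma\,\mathbf E[q^*_e]$.

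The track therefore selects at most $\gamma(2+2\gamma)\sum_e\mathbf E[q_e^*]\le3\gamma^2\sum_e\mathbf E[q^*_e]$ sets in expectation. In the fine track $q_e^*\le y_e$, and in the coarse track $q^*_e\le y_e/\lambda^2$. The claim follows from $3\mu^2+3\le4\mu^2$. $\square$

It remains to show that no set contains too much price. This is where the coarse track makes up for the short fine phases.

**Lemma 4.** *Every set $s$ satisfies $\sum_{e\in s}\mathbf E[y_e]\le13\mu k$.*

*Proof.* Imagine that an element tosses all its activation coins for the non-final phases in advance. The expected number of successes is at most $2k/\mu+2k/\lambda^2\le3k/\mu$. By Lemma 1, the element is exhausted before the final phase with probability at most $(e/(3\mu))^{9k}\le1/\Delta$.

Call an element *live* if it is neither covered nor exhausted. For $i<k$, let $z_i$ be $q_i$ times the number of live elements of $s$ at the end of block $i$. An element first covered in block $i+1$ is either live or exhausted at the end of block $i$. Since $\Delta q_1=\mu$ and all prices are at most $1$, we get
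$$\sum_{e\in s}\mathbf E[y_e]\le\mu+1+\mu\sum_{i<k}\mathbf E[z_i].\tag{2}$$

For a round $t$ outside the final phase, let $\ell_t$ be $q(t)$ times the number of live elements of $s$ at its start. If $s$ listens in this round, the conditional probability of a silence is at most $e^{-\ell_t}$. We have $\ell^ae^{-\ell}\le1$ for $a\in\{1,2\}$. So Lemma 2 gives, for either track and for rounds outside the final phase,
$$\mathbf E\Big[\sum_{t\text{ is a silence of }s}\ell_t^{\,a}\Big]\le4k\qquad(a=1,2).\tag{3}$$

Consider a block $i<k$ with $z_i>0$. The set $s$ has not joined by the end of this block. If it has a silence $t$ in the fine phase of the block, then $z_i\le\ell_t$. By (3), these blocks contribute at most $4k$ to $\sum_i\mathbf E[z_i]$.

Otherwise, all $F$ rounds of the fine phase are trials, and we call the block *saturated*. This requires $F<k$, since $k$ consecutive fine trials force $s$ to join. Hence $F\ge\lambda^6$. By Lemma 2, at most $3k/F$ blocks are saturated. Using $z\le F+z^2/F$, we obtain
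$$\sum_{i\text{ saturated}}z_i\le3k+\lambda^{-6}\sum_{i<k}z_i^2.\tag{4}$$

To bound the last sum, let $z_i>0$ and let $i'\le i$ be the latest block with a coarse phase. As $\lambda^{\lceil k/g\rceil}\ge\Delta$ and $s$ did not join, it had a silence $t$ in that phase. The number of live elements never increases, so $z_i\le\lambda^2\mu^{i-i'}\ell_t$. The blocks that share this coarse phase thus satisfy
$$\sum_i z_i^2\le\lambda^4\ell_t^2\sum_{r=0}^{g-1}\mu^{2r}\le\lambda^6\ell_t^2.$$
By (3) with $a=2$, the right side of (4) has expectation at most $7k$. Hence $\sum_i\mathbf E[z_i]\le11k$, and (2) gives the claim. $\square$

Summing Lemma 4 over an optimal cover gives $\sum_e\mathbf E[y_e]\le13\mu k\cdot\mathrm{OPT}$. Together with Lemmas 2 and 3, this proves Theorem 1.

### 3.2 Extension to DominatingSet

Let each node act both as an element and as the set given by its closed neighborhood, and let $\Delta$ bound the size of closed neighborhoods. In any slot, only one of the two roles can beep and only the other can listen. If a node has to do both, it beeps and tells its listening role that there was a beep. This simulation is exact, so Theorem 1 holds for DominatingSet.

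## 4 Lower Bounds for Radio Networks

We prove the lower bounds in a stronger model.

1. Nodes know $N$, the maximum degree and their role. They have distinct identifiers from $[N^4]$, private randomness and shared randomness. They have no further initial knowledge of the network.
2. In each slot, a node transmits an arbitrary message, listens or sleeps. A listener observes silence if no neighbor transmits, the message if exactly one does, and a collision otherwise.
3. All nodes start in the same slot.

An *$\alpha$-approximation algorithm* outputs, on every input and with probability at least $2/3$, a solution within a factor $\alpha$ of the optimum. A node *joins* if it declares itself part of the output.

**Theorem 2.** *Let $N$ be sufficiently large and $\ln N\le\alpha\le N^{1/100}$. Consider any $\alpha$-approximation algorithm for SetCover or DominatingSet in this model. For each of the following statements, there is an $N$-node input of diameter at most four on which it holds with probability at least $1/3$.*

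*(a) The algorithm uses $\Omega((\log N/\log\alpha)^2)$ slots.*

*(b) Some node is awake in $\Omega(\log N/\log(2+\alpha/\log N))$ slots.*

*(c) The average number of awake slots per node is $\Omega(\log N/\log\alpha)$.*

*Parts (b) and (c) place no restriction on the running time.*

**Corollary 3.** *There is a constant $C$ such that, for $C\log N\le\alpha\le N^{1/100}$, all bounds in the table of Section 1 hold in both models. One algorithm attains all three upper bounds.*

*Proof.* The radio model can simulate beeps, so only the upper bounds need an argument. Let $C=156^2$ and $\beta=\alpha/\log N$. Apply Theorem 1 with $\Delta=N$ and $k=\lceil6\log N/\log\beta\rceil\le\log N$. The expected ratio is at most $52\sqrt\beta\log N\le\alpha/3$, so Markov's inequality gives success probability $2/3$. Since $\log\alpha=\log\beta+\log\log N$, we have $\min\{k,\log N/\log\log N\}=O(\log N/\log\alpha)$. $\square$

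**The hard instances.** Let $n=\lfloor N^{1/3}\rfloor$ and $m=N-n-1$. There are $m$ sets. The elements are $[n]$ and one *hub*, which belongs to every set and is omitted from our notation for sets. Given parameters $L$, $p$ and $\varepsilon$, make the following independent choices.

1. Draw $D_1,\dots,D_m\subseteq[n]$, including each element in each set independently with probability $p$.
2. Let $U_1=[n]$. For $j<L$, obtain $U_{j+1}$ by keeping each element of $U_j$ independently with probability $\varepsilon$. Put $U_{L+1}=\emptyset$ and $K_j=U_j\setminus U_{j+1}$.
3. Draw distinct indices $I_1,\dots,I_L\in[m]$ uniformly at random.

Set number $I_j$ is the *planted set* $P_j=D_{I_j}\cup K_j$. Every other set $i$ equals $D_i$ and is called a *decoy*.

The planted sets form a cover, and together with the hub they form a dominating set. The diameter is at most four, and the maximum degree is always $m$.

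Elements receive fixed identifiers. Each set receives an independent *tag*, consisting of its private random string and a uniform identifier not used by an element. Two identifiers coincide with probability $o(1)$. We will also run the node programs on auxiliary networks, with the same initial knowledge. No correctness is required there.

Put $c=\lfloor\alpha(L+1)\rfloor$. An execution is *successful* if at most $c$ nodes join and every element of $K_L$ either joins or has a neighbor that joins. For either problem, an $\alpha$-approximation algorithm is successful with probability at least $2/3-o(1)$.

We use two choices of parameters.

- **(A)** For parts (a) and (c), let $L=\lfloor\ln N/(36\ln\alpha)\rfloor$, $p=\alpha^{-2}$ and $\varepsilon=\alpha^{-6}$. Then $2\le L\le\alpha-1$, so $c\le\alpha^2$ and $(1-p)^c\ge1/4$. Also $\varepsilon^{L-1}\ge N^{-1/6}$, $p^{-2L}\le N^{1/9}$ and $L^3\varepsilon/p\le1/\alpha=o(1)$.
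- **(B)** For part (b), let $L=1$, $\varepsilon=1$ and $p=\ln N/(24\alpha)$. Then $c\le2\alpha$ and $(1-p)^c\ge e^{-2pc}\ge N^{-1/6}$.

In both cases, $c\le N^{1/10}$ and $\varepsilon^{L-1}(1-p)^c\ge N^{-1/5}$.

**Lemma 5.** *With probability $1-o(1)$, the instance is such that $P_L$ joins in every successful execution.*

*Proof.* Fix $I_1,\dots,I_L$ and any $c$ indices other than $I_L$. On $K_L$, the corresponding sets agree with their $D_i$. Each element of $[n]$ independently lies in $K_L$ and outside all these sets with probability at least $N^{-1/5}$. The expected number of such elements is at least $N^{2/15}/2\ge2c$.

By Lemma 1, there are at most $c$ of them with probability at most $\exp(-N^{2/15}/16)$. There are at most $\exp(N^{1/10}\ln N)$ choices of the $c$ indices. So with probability $1-o(1)$, any $c$ sets other than $P_L$ miss more than $c$ elements of $K_L$, and these elements cannot all join. $\square$

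### 4.1 Time

In this subsection and the next, we fix $I_1,\dots,I_L$ and write $R_j=D_{I_j}$. Let $X_j$ be the execution on the network from which $P_{j+1},\dots,P_L$ have been deleted. Thus $X_L$ is the real execution.

For $Q\subseteq[n]$, the *ghost $Q$ of $X_{j-1}$* is an extra set node that carries the tag of set $I_j$ and is adjacent to $Q$ and the hub. It runs its program and receives the transmissions of $X_{j-1}$, but its own transmissions are discarded.

The ghost is *exposed* in a slot if it transmits while one of its neighbors listens and observes no collision in $X_{j-1}$. As long as a ghost is not exposed, making it a real node changes nobody's observations. We call the ghost *conspicuous* if it is ever exposed, or if it joins and at most $c$ decoys join in $X_{j-1}$.

The key observation is that a random set is rarely conspicuous, even after a few chosen elements are added to it.

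**Lemma 6.** *Suppose that each element listens in at most $N^{1/4}$ slots on every network. Let $W\subseteq[n]$ have size at most $w$ and be determined by the random choices other than $R_j$. Then the ghost $R_j\cup W$ of $X_{j-1}$ is conspicuous with probability $O(p^{-w}N^{-5/12})$.*

*Proof.* Condition on all choices other than $R_j$. Then $R_j\cup W$ is distributed as $R_j$ conditioned on $W\subseteq R_j$, an event of probability at least $p^w$. So it suffices to prove the bound for $W=\emptyset$ and $w=0$.

Make the ghost $R_j$ a real node. This node and the decoys are $m-L+1$ sets whose contents and tags are independent, identically distributed, and independent of the rest of the network. Mark one of these sets if either of the following holds:

- it transmits to a listening element that has at most two transmitting neighbors in that slot;
- it joins, and at most $c+1$ of these sets join.

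At most $2(n+1)N^{1/4}+c+1=O(N^{7/12})$ sets are marked. By symmetry, the added set is marked with probability $O(N^{-5/12})$.

If the ghost is exposed, the added set is marked in the first slot of exposure. If it is never exposed, the two executions agree, and a conspicuous ghost is marked by the second rule. $\square$

**Lemma 7.** *With parameters (A), the probability of a successful execution that uses at most $L^2$ slots is $o(1)$.*

*Proof.* Stop all programs after slot $L^2\le N^{1/4}$, so that Lemma 6 applies. Let $B^j_t\subseteq[n]$ be the elements that transmit in slot $t$ of $X_j$. We exclude two kinds of bad events.

*Early evidence.* For $j\ge2$, this is the event that some slot $t\le(j-1)L$ satisfies
$$B_t^{j-2}\cap U_j\ne\emptyset\qquad\text{and}\qquad|B_t^{j-2}\cap R_j|\le1.$$
The execution $X_{j-2}$ does not depend on $R_j$, and it depends on the nested universes only through $U_1,\dots,U_{j-1}$. Condition on the choices that determine it, and let $b=|B_t^{j-2}|$. The displayed event has probability at most $\varepsilon b\cdot\Pr[\mathrm{Bin}(b,p)\le1]$, which is at most $2\varepsilon/p$ by (1). The sum over all $j$ and $t$ is at most $2L^3\varepsilon/p=o(1)$.

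*Conspicuous witnesses.* For each slot $t$ with $(j-1)L<t\le jL$, take the two smallest elements of $B^{j-1}_t\cap K_j$, or all of them if there are fewer. Let $W_j$ be the set of elements taken. It has size at most $2L$ and does not depend on $R_j$. The bad event is that the ghost $R_j\cup W_j$ of $X_{j-1}$ is conspicuous. By Lemma 6, the total probability over all $j$ is $O(LN^{1/9-5/12})=o(1)$.

Assume that no bad event occurs. We show by induction on $j$ that, through slot $jL$,

1. the ghosts $P_j$ and $R_j\cup W_j$ of $X_{j-1}$ make the same observations, and
2. $X_j$ agrees with $X_{j-1}$ on their common nodes, and $P_j$ behaves like its ghost.

First let $t\le(j-1)L$. By induction, $B_t^{j-1}=B_t^{j-2}$. As there is no early evidence, this set either misses $K_j$ or contains two elements of $R_j$. Now let $(j-1)L<t\le jL$. Then $B_t^{j-1}\cap K_j$ is either contained in $W_j$ or has two elements in $W_j$.

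In every case, the two ghosts have the same transmitting neighbors or both have at least two. This proves the first statement. The ghost $R_j\cup W_j$ is never exposed, so the second statement follows, provided that the ghost $P_j$ is not exposed at one of its *additional* neighbors in $K_j\setminus W_j$.

To cover these neighbors, we exclude one more bad event. Run the ghost $P_j$ on $X_{j-1}$. For each slot $t\le jL$, let $e_{j,t}$ be the smallest element of $K_j$ that listens in slot $t$ of $X_{j-1}$ and observes no collision, if there is one. This element does not depend on $R_j$. We require that none of the ghosts $R_j\cup W_j\cup\{e_{j,t}\}$ is conspicuous. By Lemma 6 and $p^{-1}\le N^{1/50}$, this requirement fails with probability $O(L^3N^{1/9+1/50-5/12})=o(1)$.

The proof of the first statement applies unchanged to every ghost $Q$ with $R_j\cup W_j\subseteq Q\subseteq P_j$. Hence, if the ghost $P_j$ were exposed at an element of $K_j$ in a slot $t\le jL$, the ghost $R_j\cup W_j\cup\{e_{j,t}\}$ would transmit in that slot and be exposed at $e_{j,t}$. This is excluded, which completes the induction.

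Finally take $j=L$. The ghost $R_L\cup W_L$ is not conspicuous, so either $P_L$ does not join or more than $c$ decoys join. Lemma 5 finishes the proof. $\square$

Since $L=\Omega(\log N/\log\alpha)$, averaging over the inputs with distinct identifiers proves Theorem 2(a).

### 4.2 Worst-Case Energy

Lemma 6 does not depend on the running time, and a ghost needs witnesses only for the slots in which it is awake. This gives an energy bound.

**Lemma 8.** *With parameters (B), let $h=\lfloor\ln N/(6\ln(1/p))\rfloor$. The probability of a successful execution in which every node is awake at most $h$ times is $o(1)$.*

*Proof.* Make every program sleep forever after $h\le N^{1/4}$ awake slots. Here $P_1=[n]$. Run the ghost $[n]$ on $X_0$, and build a set $W$ as follows.

- Whenever the ghost listens, add the two smallest transmitting elements of $[n]$, or all of them if there are fewer.
- Whenever it transmits, add the smallest element of $[n]$ that listens and observes no collision, if there is one.

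Then $|W|\le2h$, and $W$ does not depend on $R_1$. By induction over the slots, the ghosts $[n]$ and $R_1\cup W$ make the same observations and take the same actions. If the former is exposed, then so is the latter, at the hub or at an element of $W$.

By Lemma 6, the latter is conspicuous with probability $O(N^{1/3-5/12})=o(1)$. Outside this event, $P_1$ is never exposed, and either it does not join or more than $c$ decoys join. Lemma 5 finishes the proof. $\square$

As $h+1>\ln N/(6\ln(24\alpha/\ln N))$, this proves Theorem 2(b).

### 4.3 Average Energy

A bound on the average allows the few elements to listen for a very long time, so Lemma 6 no longer applies. Instead, we show that a constant fraction of the sets must wake up again for a typical link of the chain.

Use parameters (A) and put $H=Lm/32$. Cut off every execution just before the slot in which the total number of awake slots would exceed $H$. Let $Y_j$ be the resulting execution on the network with all $m$ sets, in which only $P_1,\dots,P_j$ are planted and every other set $i$ equals $D_i$. The indices $I_1,\dots,I_L$ are random again.

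A pair $(i,e)\in[m]\times[n]$ is *probed* in a slot if one of the two nodes listens, the other transmits, and the listener has at most one transmitting neighbor apart from this partner. The pair need not be an edge.

Suppose we add edges, none of which is probed before slot $t$. Before slot $t$, any listener that gains a transmitting neighbor was already observing a collision. Hence all observations before slot $t$, and all actions through slot $t$, are unchanged.

**Lemma 9.** *For every $j$, the expected number of distinct pairs probed in $Y_j$ is at most $2H/p$.*

*Proof.* Fix $(i,e)$ and condition on all choices except whether $e\in D_i$. The executions with and without this edge agree until the pair is first probed. The definition of probing does not refer to the edge itself, so the conditioning determines whether the pair is ever probed.

The pair is an edge with conditional probability at least $p$. Therefore
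$$p\cdot\Pr[(i,e)\text{ is probed}]\le\Pr[(i,e)\text{ is a probed edge}].$$
A listener takes part in at most two probed edges per slot, so at most $2H$ edges are probed in total. Summing over all pairs proves the claim. $\square$

**Lemma 10.** *The probability of a successful execution with at most $H$ awake slots in total is at most $1/4+o(1)$.*

*Proof.* Such an execution is not cut off, so it equals $Y_L$. Let $\sigma_0=0$. Let $\sigma_j$ be the first slot of $Y_{j-1}$ in which a pair in $\{I_j\}\times K_j$ is probed, or $\infty$ if there is none. Then $Y_j$ and $Y_{j-1}$ have the same actions through slot $\sigma_j$.

*Success requires $\sigma_L<\infty$.* If $\sigma_L=\infty$, then $Y_L=Y_{L-1}$. Given the choices that determine $Y_{L-1}$, the index $I_L$ is uniform among at least $m/2$ indices. So the probability that at most $c$ nodes join in $Y_{L-1}$ and set $I_L$ is among them is at most $2c/m$. By Lemma 5, success with $\sigma_L=\infty$ has probability $o(1)$.

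*The planted sets are probed in order.* Let $j\ge2$. Given the choices that determine $Y_{j-2}$, a fixed pair lies in $\{I_j\}\times U_j$ with probability at most $2\varepsilon/m$. By Lemma 9, some such pair is probed in $Y_{j-2}$ with probability at most $4\varepsilon H/(pm)$. The sum over $j$ is $O(L^2\varepsilon/p)=o(1)$, so assume that this never happens.

Then $\sigma_j<\infty$ implies $\sigma_{j-1}<\sigma_j$. Otherwise, $Y_{j-1}$ and $Y_{j-2}$ would have the same actions in slot $\sigma_j$. The network of $Y_{j-2}$ is a subgraph of that of $Y_{j-1}$, so the pair defining $\sigma_j$ would also be probed in $Y_{j-2}$.

Apart from an event of probability $o(1)$, success with at most $H$ awake slots therefore implies
$$0=\sigma_0<\sigma_1<\dots<\sigma_L<\infty.\tag{5}$$

*Many sets wake up between consecutive probes.* Order the indices outside $\{I_1,\dots,I_{j-1}\}$ by their first awake slot after $\sigma_{j-1}$ in $Y_{j-1}$. Put those without such a slot last, and break ties by index. This order does not depend on $I_j$, so the rank $\rho_j$ of $I_j$ is uniform in $[m-j+1]$. In particular, $\Pr[\rho_j\le m/16]\le1/8$.

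By Markov's inequality, with probability at least $3/4$, fewer than $L/2$ of the ranks are at most $m/16$. In that case, $\sum_j\rho_j>H$.

Now suppose that (5) holds. Then $Y_L$ has the same actions as $Y_{j-1}$ through slot $\sigma_j$, and set $I_j$ is awake in that slot. So at least $\rho_j$ sets are awake in $Y_L$ during $(\sigma_{j-1},\sigma_j]$. These intervals are disjoint, which gives $\sum_j\rho_j\le H$. Hence (5) has probability at most $1/4$. $\square$

With probability at least $2/3-1/4-o(1)\ge1/3$, the identifiers are distinct and an $\alpha$-approximation algorithm spends more than $H$ awake slots. Since $H/N=\Omega(L)$, this proves part (c) and completes the proof of Theorem 2.

## 5 Conclusion and Future Work

For ratios between $C\log N$ and $N^{1/100}$, we determined the time and the worst-case energy of SetCover and DominatingSet under carrier sensing. Collisions alone force these costs. Identifiers, shared randomness and unbounded radio messages save at most a constant factor over anonymous beeps.

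At logarithmic ratios, the optimal average energy still lies between $\Omega(\log N/\log\log N)$ and $O(\log N)$. It also remains open whether the lower bounds persist when nodes know their own degrees.
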